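# Squared Gaussian Mixtures in High Dimension: Separation and Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Squaring a linear combination of Gaussians gives a valid density even when some coefficients are negative. We study how many components an ordinary Gaussian mixture, with arbitrary means and covariances, needs to approximate such a density on $\mathbb R^d$ in total variation. For all $K$ and $d\ge2$, we construct a squared mixture of at most $K$ concentric spherical Gaussians that requires $\Omega(K)^{(d-1)/4}$ components at any fixed error below one. The exponent $1/4$ is optimal in high dimension: for fixed $K$, fixed error and bounded normalized coefficients, $O(K)^{d/4}$ components suffice for every squared mixture of $K$ Gaussians once $d$ is large enough. We also determine the exact limiting error of $e^{Rd}$ components on radial densities whose standardized radial law converges. For a ring made of just two Gaussians, $2^{o(d)}$ components leave an error of at least $1/8$ for large $d$, and vanishing error requires $2^{\omega(d)}$ components.

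## 1 INTRODUCTION

A Gaussian mixture model (GMM) with $m$ components is a density on $\mathbb R^d$ of the form

$$q(x)=\sum_{i=1}^m w_i\,\mathcal N(x;\mu_i,\Sigma_i),\qquad \sum_{i=1}^m w_i=1,\quad w_i\ge0. \tag{1}$$

Loconte et al. [2023] drop the sign constraint and restore non-negativity by squaring the sum. Their motivating example is a ring in the plane, which two Gaussians capture when one is subtracted from the other, while a GMM must place components all around it.

However, their theoretical separation concerns a different setting. It shows that a function of $d$ Boolean variables, given by a squared mixture with $\Theta(d)$ components, needs structured monotonic circuits of size $2^{\Omega(d)}$ to be represented *exactly*. To our knowledge, later work has not quantified how the advantage of Gaussian components grows with the dimension (Appendix C). For Gaussians the question has to be about approximation, since a GMM is positive everywhere and cannot equal a density that has a zero.

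In this paper, we show that $K$ squared Gaussians can require about $K^{d/4}$ ordinary ones, even at a total variation error close to one (Theorem 3.1). We then show that no choice of means and covariances improves the exponent $1/4$, provided that $K$ and the normalized coefficients stay bounded as $d$ grows (Theorem 3.2).

Finally, we return to the ring. We reduce the high-dimensional approximation of radial densities with a convergent radial law to a problem on the real line (Theorem 4.1). It follows that two components already give an exponential separation at constant error (Corollary 4.1). All our bounds concern the shallow mixtures of Eq. (1), with unrestricted covariance matrices.

## 2 SQUARED GAUSSIAN MIXTURES

A *squared mixture with $K$ components* is a density

$$p(x)=c^2(x),\qquad c(x)=\sum_{i=1}^K\theta_i g_i(x),\qquad \theta_i\in\mathbb R, \tag{2}$$

where each $g_i$ is a Gaussian density rescaled so that $\int g_i^2=1$. Thus $g_i^2$ is itself a Gaussian density. The normalization constant is absorbed into the $\theta_i$, some of which may be zero. We call $\sum_i|\theta_i|$ the *weight* of the representation. It measures how much cancellation occurs in $c$.

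If all $\theta_i\ge0$, expanding the square gives a GMM with at most $K(K+1)/2$ components. Any larger requirement is therefore due to negative parameters.

**Measuring approximation.** For densities $p$ and $q$, let

$$\mathrm{TV}(p,q)=\tfrac12\|p-q\|_1=1-\int\min(p,q).$$

We write $\mathsf M(p,\varepsilon)$ for the least number of components of a GMM $q$ with $\mathrm{TV}(p,q)\le\varepsilon$. We write $\mathsf{err}(p,m)$ for the infimum of $\mathrm{TV}(p,q)$ over GMMs with at most $m$ components.

**Notation.** The standard Gaussian density on $\mathbb R^d$ is $\gamma$. On an auxiliary space $\mathbb R^k$, we write $\varphi_v$ for the density of $\mathcal N(0,vI)$, and $\varphi=\varphi_1$. We identify a density with its measure. The standardized squared radius is

$$t(x)=\frac{|x|^2-d}{\sqrt{2d}}.$$

The *profile* of a radial density $p$ is the density of $t(X)$ for $X\sim p$. Two radial densities have the same total variation distance as their profiles. The letters $C$ and $\kappa$ denote positive absolute constants that may change between occurrences.

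## 3 THE COST OF REMOVING NEGATIVE PARAMETERS

**Succinctness result.** Subtraction lets a few Gaussians concentrate on a much thinner shell than any one of them does. Let $n$ be the largest odd integer not exceeding $K$, and let $T_n$ be the Chebyshev polynomial of degree $n$. Define

$$p_{K,d}(x)\propto\gamma(x)\,P\big(e^{-t(x)/(4\sqrt n)}\big)^2,\qquad P(z)=\frac{T_n(z-1)}{z-1}. \tag{3}$$

Since $n$ is odd, $P$ is a polynomial of degree $n-1$. Hence $p_{K,d}$ is a squared mixture of at most $K$ centered spherical Gaussians.

**Theorem 3.1.** There is an absolute constant $\kappa>0$ such that, for all $K\ge1$, $d\ge2$ and $\alpha\in(0,1)$,

$$\mathsf M(p_{K,d},1-\alpha)\ \ge\ \frac\alpha2\,\big(\kappa\,\alpha^8K\big)^{(d-1)/4}.$$

Moreover, the weight of $p_{K,d}$ is at most a number $B_K$ that does not depend on $d$.

We prove this in Appendix B.1. The mass of $p_{K,d}$ lies where $|t|=O(K^{-1/2})$, and a Gaussian that fits in this shell has average variance $O(K^{-1/2})$. It therefore covers a cap of angular radius only $O(K^{-1/4})$.

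Taking $K=d$ gives a superexponential separation: $d$ squared Gaussians can require $d^{(1/4-o(1))d}$ ordinary ones, even at error $1-1/\log d$.

**A matching simulation.** One might hope to do better with different centers or with covariances that do not commute. The next result rules this out when $K$ and the weight are bounded.

**Theorem 3.2.** There is an absolute constant $C$ with the following property. For all $K\ge1$, $B\ge1$ and $\varepsilon\in(0,1)$, there is $d_0=d_0(K,B,\varepsilon)$ such that every squared mixture $p$ in dimension $d\ge d_0$, with $K$ components and weight at most $B$, satisfies

$$\mathsf M(p,\varepsilon)\ \le\ \big(CK/\varepsilon^2\big)^{d/4}.$$

The proof is in Appendix B.3. The weight affects $d_0$ but not the bound. After setting aside $o(d)$ directions, each group of overlapping components is governed by at most $K$ quadratic forms that are asymptotically Gaussian. We show that these forms need only be resolved to accuracy $\delta\approx\varepsilon/\sqrt K$, and that this costs about $\delta^{-d/2}$ components.

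The two theorems together determine the worst case.

**Corollary 3.1.** For each $\varepsilon\in(0,1)$ there are $a_\varepsilon,b_\varepsilon>0$ such that the following holds for all $K$, all $B\ge\max(B_K,1)$, and all $d$ sufficiently large in terms of $K,B,\varepsilon$. The maximum of $\mathsf M(p,\varepsilon)$ over squared mixtures with $K$ components and weight at most $B$ lies between $(a_\varepsilon K)^{d/4}$ and $(b_\varepsilon K)^{d/4}$.

## 4 THE RING IN HIGH DIMENSION

Theorem 3.1 is informative only when $K$ exceeds a constant. To treat the ring, we compute the limiting error exactly. For a density $\pi$ on $\mathbb R$ and $\delta>0$, define

$$\Delta_\pi(\delta)=\inf_\nu\ \mathrm{TV}(\pi,\ \nu*\varphi_{\delta^2}),$$

where $\nu$ ranges over probability measures on $\mathbb R$.

**Theorem 4.1.** Let $p_d$ be radial densities on $\mathbb R^d$ whose profiles converge in $L^1$ to a density $\pi$. If $m_d\to\infty$ and $(\log m_d)/d\to R\in[0,\infty)$, then

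$$\lim_{d\to\infty}\mathsf{err}(p_d,m_d)=\Delta_\pi(e^{-2R}).$$

We prove this in Appendix B.4. A budget of $e^{Rd}$ components thus resolves the profile at scale $e^{-2R}$ and no finer. In particular, $\log d$ components and $2^{d/\log d}$ components have the same limiting error.

**Two components.** For $d\ge2$, consider the ring

$$r_d(x)\propto\gamma(x)\sinh^2\big(t(x)/4\big).$$

It is the square of the difference of two centered spherical Gaussians, namely $\sqrt\gamma\,e^{t/4}$ and $\sqrt\gamma\,e^{-t/4}$.

**Corollary 4.1.** If $m_d=2^{o(d)}$, then $\mathsf{err}(r_d,m_d)\ge1/8$ for all large $d$. If $\mathsf{err}(r_d,m_d)\to0$, then $(\log m_d)/d\to\infty$.

The proof is in Appendix B.5. By Pinsker's inequality, for large $d$ every GMM with $2^{o(d)}$ components loses at least $1/32$ nats of expected log-likelihood on the ring, however it is trained.

## 5 CONCLUSIONS

At fixed error and bounded weight, replacing $K$ squared Gaussians by ordinary ones costs $\Theta(K)^{d/4}$ components in the worst case as $d\to\infty$. The cost is already exponential for the two-component ring. Our simulation gives no estimate of $d_0$, and it does not cover arbitrary growth of $K$ or of the weight with $d$. We leave those regimes open. We also claim no exponential lower bound for deep monotonic circuits, which can encode exponentially many components compactly.

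## A QUADRATIC FORMS AND EXPONENTIAL SUMS

Let $f_d$ be the profile of $\gamma$, a standardized chi-squared density. By the local limit theorem, $f_d\to\varphi$ uniformly and in $L^1$. For each $d\ge2$, the density $f_d$ is bounded, and it is positive and continuous on $[-1/2,1/2]$. Hence, for all $d\ge2$,

$$f_d\le C\ \text{ on }\mathbb R,\qquad f_d\ge\kappa\ \text{ on }[-1/2,1/2]. \tag{4}$$

For $\lambda<\sqrt{d/2}$ we have

$$\mathbb E_\gamma e^{\lambda t}=e^{-\lambda\sqrt{d/2}}\big(1-\lambda\sqrt{2/d}\big)^{-d/2}. \tag{5}$$

This tends to $e^{\lambda^2/2}$ as $d\to\infty$. It is at most $e^{\lambda^2/2}$ for $\lambda\le0$, since $\log(1+s)\ge s-s^2/2$ for $s\ge0$.

**Theorem A.1** ([Carbery and Wright, 2001]). If $X$ is a Gaussian vector and $F$ is a polynomial of degree at most two with $\mathbb EF(X)^2=1$, then $\Pr(|F(X)|\le w)\le C\sqrt w$ for all $w>0$.

Under $G=\mathcal N(\mu,\Sigma)$ we have $\operatorname{Var}|X|^2\ge2\|\Sigma\|_F^2$, so $\mathbb Et^2\ge\|\Sigma\|_F^2/d$. Theorem A.1 and Cauchy–Schwarz give

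$$G(|t|\le w)\le C\left(\frac{w\sqrt d}{\|\Sigma\|_F}\right)^{1/2}\le C\left(\frac{wd}{\operatorname{tr}\Sigma}\right)^{1/2}. \tag{6}$$

**Theorem A.2** (Turán–Nazarov inequality [Nazarov, 1993]). There is an absolute constant $A_0\ge1$ with the following property. Let $u(r)=\sum_{j=1}^Ka_je^{\mathrm i\lambda_jr}$ with $a_j\in\mathbb C$ and $\lambda_j\in\mathbb R$. For every interval $I$ and every $J\subseteq I$ of positive measure,

$$\sup_I|u|\le(A_0|I|/|J|)^{K-1}\sup_J|u|.$$

We also use a standard central limit theorem.

**Lemma A.1.** Consider a sequence of random vectors of fixed length. Suppose each coordinate has the form $X^\top AX-\operatorname{tr}A+b^\top X$, with $X$ standard Gaussian and $A$ symmetric. If all the operator norms $\|A\|$ tend to zero and the covariance matrices tend to $\Gamma$, then the vectors converge in law to $\mathcal N(0,\Gamma)$.

*Proof.* Any linear combination of the coordinates has the same form. Its cumulant of order $j\ge3$ is

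$$2^{j-1}(j-1)!\operatorname{tr}A^j+2^{j-3}j!\,b^\top A^{j-2}b.$$

This is $O_j(\|A\|^{j-2})$ times the variance, so it tends to zero. The method of moments and the Cramér–Wold theorem finish the proof. □

Finally, if $p$ is a density and $q\ge0$ satisfies $\|p-q\|_1\le\varepsilon<1$, then $\mathrm{TV}(p,q/\!\int q)\le\varepsilon$. Our constructions therefore need not be normalized.

## B PROOFS

### B.1 EXPONENTIAL SEPARATION

*Proof of Theorem 3.1.* We first locate the mass of $p=p_{K,d}$, and then count the Gaussians needed to cover it.

**The squared mixture as a thin shell.** Put $L=4\sqrt n$, $z=e^{-t/L}$ and $y=z-1$. Let $Z=\mathbb E_\gamma P(z)^2$ be the normalization constant in Eq. (3). For $|y|\le1$ we have

$$|P(z)|=\frac{|\sin(n\arcsin y)|}{|y|}.$$

If $|t|\le1/(2\sqrt n)$, then $|y|\le1/n$ and so $|P(z)|\ge2n/\pi$. By Eq. (4),

$$Z\ge\kappa n^{3/2}. \tag{7}$$

If $z\le2$, then $|y|\ge\frac12\min(|t|/L,1)$, and hence $P(z)^2\le4L^2/t^2+4$. If $z>2$, then $T_n(y)\le(2y)^n$ gives $|P(z)|\le z^{2n}$. By Eq. (5),

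$$\mathbb E_\gamma\big[P(z)^2;\,z>2\big]\le2^{-4n}\,\mathbb E_\gamma z^{8n}\le2^{-4n}e^{2n}\le1.$$

Combining these bounds with $f_d\le C$ and $n\ge K/2$, we obtain for $0<w\le1$

$$p(|t|>w)\le\frac{Cn/w+5}{Z}\le\frac{C_1}{w\sqrt K}, \tag{8}$$

where $C_1$ is absolute.

To bound the weight, write $P(z)=\sum_ja_jz^j$. By Eq. (5), $\|\sqrt\gamma\,z^j\|_2\le e^{j^2/L^2}$. The weight is thus at most $Z^{-1/2}\sum_j|a_j|e^{j^2/L^2}$, which by Eq. (7) is bounded in terms of $K$ alone.

**The lower bound for GMMs.** Set $w=4C_1/(\alpha\sqrt K)$. If $w>1/2$, then $\alpha^8K\le64C_1^2$, and the claimed bound is below one for small enough $\kappa$. So assume $w\le1/2$, and let $\mathcal S=\{|t|\le w\}$. By Eq. (8), $p(\mathcal S^c)\le\alpha/4$. Since $d\ge2$, every $x\in\mathcal S$ has $|x|^2\ge d/2$.

Let $q$ be a GMM with $m$ components and $\int\min(p,q)\ge\alpha$. If a component $G=\mathcal N(\mu,\Sigma)$ has $G(\mathcal S)>\alpha/4$, then Eq. (6) gives $\operatorname{tr}\Sigma\le Cwd/\alpha^2$. By Markov's inequality, $G$ has mass at most $\alpha/4$ outside the ball around $\mu$ of radius $\rho$, where $\rho^2=Cwd/\alpha^3$.

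Let $\mathcal U$ be the union of these at most $m$ balls. Every component of $q$ has mass at most $\alpha/4$ on $\mathcal S\setminus\mathcal U$. Therefore

$$\alpha\le p(\mathcal S^c)+q(\mathcal S\setminus\mathcal U)+p(\mathcal S\cap\mathcal U)\le\frac\alpha2+p(\mathcal S\cap\mathcal U).$$

A ball of radius $\rho$ contains at most a fraction $(\rho/r)^{d-1}$ of a sphere of radius $r$. Indeed, that part of the sphere lies on the boundary of the intersection of the two balls, and surface area is monotone under inclusion of convex bodies. Since $p$ is radial,

$$\frac\alpha2\le p(\mathcal S\cap\mathcal U)\le m\left(\frac{2\rho^2}{d}\right)^{(d-1)/2}\le m\left(\frac{C}{\alpha^4\sqrt K}\right)^{(d-1)/2}.$$

Rearranging proves the theorem. □

### B.2 RESOLVING QUADRATIC FORMS WITH POSITIVE COMPONENTS

Both upper bounds use the same construction. Under a component with covariance $\delta I$, a standardized quadratic form fluctuates by about $\sqrt\delta$, mostly through its linearization at the mean. We remove that term by making the component narrow in one further direction per form. The fluctuation drops to $\delta$, at a subexponential extra cost.

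Fix $\delta\in(0,1)$. For a non-negative function $h(y,s)$ with $s\in\mathbb R^k$, define

$$(\mathcal Ph)(y,z)=\mathbb E\,h\big(y,\ (1-\delta^2)z+\delta\sqrt{1-\delta^2}\,\zeta\big),\qquad\zeta\sim\mathcal N(0,I_k).$$

Bayes' rule for Gaussians gives

$$\varphi\cdot(\mathcal Ph)(y,\cdot)=\big(h(y,\cdot)\,\varphi_{1-\delta^2}\big)*\varphi_{\delta^2}. \tag{9}$$

**Lemma B.1.** Fix $\delta\in(0,1)$, integers $k,k'\ge0$, and a bounded Lipschitz function $h\ge0$ on $\mathbb R^{k'}\times\mathbb R^k$. Along a sequence $d\to\infty$, let $E\subseteq\mathbb R^d$ be a subspace with $\dim E\le\sqrt d$, and write $x=(x',x'')\in E\oplus E^\perp$. Suppose that:

- $Y(x')\in\mathbb R^{k'}$ consists of polynomials of degree at most two whose $L^2(\gamma)$ norms stay bounded;
- $\xi(x'')\in\mathbb R^k$ has coordinates $x''^\top H_jx''-\operatorname{tr}H_j$, where $H_j$ is symmetric, $\|H_j\|\to0$ and $2\operatorname{tr}(H_iH_j)\to\mathbb 1\{i=j\}$.

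Then there are non-negative combinations $q_d$ of $\delta^{-d/2}e^{o(d)}$ Gaussian densities such that $\|q_d-\gamma\cdot(\mathcal Ph)(Y,\xi)\|_1\to0$.

*Proof.* **A continuous mixture.** Write $X\sim\gamma$ as $X'=U'+V'$ and $X''=U''+V''$. The four summands are independent centered spherical Gaussians, with $\operatorname{Cov}V'=I/d$ and $\operatorname{Cov}V''=\delta I$. With independent noise $\eta\sim\mathcal N(0,d^{-2}I_k)$, put

$$D_j=2U''^\top H_jV''+\eta_j,\qquad S_j=U''^\top H_jU''-(1-\delta)\operatorname{tr}H_j+D_j,$$

and let $W=(U',U'',D)$.

Given $(U',U'')$, the vector $D$ is a noisy linear observation of $V''$. Hence the conditional law of $X$ given $W$ has a Gaussian density $G_W$. Its precision matrix is

$$dI_E\ \oplus\ \Big(\delta^{-1}I_{E^\perp}+4d^2\sum_j(H_jU'')(H_jU'')^\top\Big). \tag{10}$$

The coefficient $a(W)=h(Y(U'),S)$ is non-negative and bounded. It defines the continuous mixture

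$$\bar q(x)=\mathbb E[a(W)G_W(x)]=\gamma(x)\,\mathbb E[a(W)\mid X=x].$$

**Identifying the mixture.** Write $V''=\delta X''+\sqrt{\delta(1-\delta)}\,N$, where $N$ is standard Gaussian on $E^\perp$ and independent of $X$. Since $S_j-\eta_j=\xi_j(X'')-(V''^\top H_jV''-\delta\operatorname{tr}H_j)$, we obtain

$$S=(1-\delta^2)\xi(X'')-F+\eta,$$

where

$$F_j=2\delta\sqrt{\delta(1-\delta)}\,X''^\top H_jN+\delta(1-\delta)\xi_j(N).$$

The covariance of $F$ tends to

$$\big[2\delta^3(1-\delta)+\delta^2(1-\delta)^2\big]I=\delta^2(1-\delta^2)I.$$

Define $F^*$ in the same way from an independent copy of $N$. The vectors $\xi(X'')$, $F$ and $F^*$ are uncorrelated. By Lemma A.1, they converge jointly to independent Gaussian vectors. They are also independent of the tight sequence $Y(X')$.

Let

$$\Theta=h\big(Y(X'),(1-\delta^2)\xi(X'')-F\big)-(\mathcal Ph)\big(Y(X'),\xi(X'')\big),$$

and define $\Theta^*$ using $F^*$. Then $\mathbb E\big[\mathbb E[\Theta\mid X]^2\big]=\mathbb E[\Theta\Theta^*]$. Along any subsequence on which $Y(X')$ converges in law, this tends to zero: in the limit, the two factors are independent and centered given $(Y,\xi)$. By tightness, it tends to zero along the whole sequence.

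The quadratic and linear coefficients of $Y$ have bounded Frobenius and Euclidean norms, so $Y(U')-Y(X')\to0$ in $L^2$. Also $\eta\to0$ in $L^2$. Since $h$ is Lipschitz, we conclude that

$$\|\bar q-\gamma\cdot(\mathcal Ph)(Y,\xi)\|_1\to0.$$

**Sampling finitely many components.** With probability tending to one, $|U''|^2\le2d$. The matrix in Eq. (10) then has log-determinant at most $d\log(1/\delta)+O(\sqrt d\log d)$. The quadratic forms in the exponents of $G_W(X)$ and $\gamma(X)$ both have law $\chi_d^2$, so they differ by $O(\sqrt d)$ in probability. With $\tau=\delta^{-d/2}\exp(d^{2/3})$, it follows that

$$\Pr\big(G_W(X)>\tau\gamma(X)\big)\to0.$$

Set $\tilde G_W=G_W\,\mathbb 1\{G_W\le\tau\gamma\}$. Then $\mathbb E\|G_W-\tilde G_W\|_1\to0$. Moreover, $\mathbb E\tilde G_W(x)^2\le\tau\gamma(x)^2$, because $\mathbb EG_W=\gamma$.

Draw $m=\lceil d\tau\rceil$ independent copies $W_i$ of $W$, and let $q_d=\frac1m\sum_ia(W_i)G_{W_i}$. Bounding the variance of the truncated sum at each $x$ gives

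$$\mathbb E\|q_d-\bar q\|_1\le\|h\|_\infty\Big(2\,\mathbb E\|G_W-\tilde G_W\|_1+\sqrt{\tau/m}\Big)\to0.$$

Some realization is at least as good as this expectation. □

### B.3 SIMULATING SQUARED MIXTURES

We first bound the resolution that is needed.

**Lemma B.2.** There is an absolute constant $C_2\ge1$ with the following property. Let $1\le k\le K$, and let $\psi(z)=\sum_{i=1}^Ka_ie^{-|z-m_i|^2/4}$ on $\mathbb R^k$, with $a_i\in\mathbb R$ and $m_i\in\mathbb R^k$. Then, for all $\delta>0$,

$$\|\psi^2-\psi^2*\varphi_{\delta^2}\|_1\le C_2\,\delta\sqrt K\,\|\psi\|_2^2.$$

*Proof.* For $\zeta\sim\mathcal N(0,I_k)$, Cauchy–Schwarz bounds the left side by

$$2\|\psi\|_2\,\mathbb E\|\psi-\psi(\cdot-\delta\zeta)\|_2\le2\delta\|\psi\|_2\,\mathbb E\|\zeta^\top\nabla\psi\|_2\le2\delta\|\psi\|_2\|\nabla\psi\|_2.$$

It remains to prove $\|\nabla\psi\|_2^2\le CK\|\psi\|_2^2$.

On each ray from the origin, the Fourier transform of $\psi$ has the form $e^{-r^2}u(r)$, with $u$ as in Theorem A.2. By Plancherel's theorem and polar coordinates, it suffices to show that

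$$\int_0^\infty r^{k+1}e^{-2r^2}|u|^2\,dr\le CK\,\mathcal I,\qquad\text{where }\ \mathcal I=\int_0^\infty r^{k-1}e^{-2r^2}|u|^2\,dr.$$

Let $\rho=\sqrt K$, and let $v$ be the average of $|u|^2$ on $[\rho,2\rho]$. Then $\mathcal I\ge\rho^ke^{-8K}v$. On at least half of this interval we have $|u|^2\le2v$. Theorem A.2 therefore gives

$$|u(r)|^2\le2v\,(2A_0r/\rho)^{2K}\qquad\text{for }r\ge2\rho.$$

Choose an absolute constant $s_0\ge2$ such that $4A_0^2s^4e^{-2s^2}\le e^{-8-s}$ for all $s\ge s_0$. Substituting $r=\rho s$ and using $k+1\le2K$, we get

$$\int_{s_0\rho}^\infty r^{k+1}e^{-2r^2}|u|^2\,dr\le2v\rho^{k+2}\int_{s_0}^\infty\big(4A_0^2s^4e^{-2s^2}\big)^K\,ds\le2K\,\mathcal I.$$

The integral over $[0,s_0\rho]$ is at most $s_0^2K\,\mathcal I$. □

*Proof of Theorem 3.2.* Put $\delta=\varepsilon/(2C_2\sqrt K)$. Take any sequence of squared mixtures $p=c^2$ with $K$ components, weight at most $B$ and $d\to\infty$. It suffices to find a subsequence on which eventually

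$$\mathsf M(p,\varepsilon)\le(2/\delta)^{d/2}=\big(16C_2^2K/\varepsilon^2\big)^{d/4},$$

since this excludes an infinite sequence of counterexamples. We pass to subsequences freely. Below, "bounded" means bounded along the sequence.

**Grouping the components.** Assume that all $\theta_i$ and all inner products $\langle g_i,g_j\rangle$ converge. Join $i$ and $j$ if the latter limit is positive, and call the connected components of this graph *groups*. For a group $J$, let $c_J=\sum_{i\in J}\theta_ig_i$. Since the weight is bounded and the $g_i$ are positive,

$$\Big\|c^2-\sum_Jc_J^2\Big\|_1\to0,\qquad\text{and hence}\qquad\sum_J\|c_J\|_2^2\to1. \tag{11}$$

In coordinates where $g_i^2=\gamma$, suppose that $g_j^2=\mathcal N(\mu,\Sigma)$, with eigenvalues $\sigma_l$. Then

$$\langle g_i,g_j\rangle=\exp\Big(-\tfrac14\mu^\top(I+\Sigma)^{-1}\mu\Big)\prod_l\left(\frac{2\sqrt{\sigma_l}}{1+\sigma_l}\right)^{1/2}.$$

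Every factor is at most one. If $i$ and $j$ are joined, all $\sigma_l$ therefore lie in a fixed compact subset of $(0,\infty)$. On that set, the negative logarithm of the $l$-th factor is comparable to $(\sigma_l-1)^2$. Hence $|\mu|$, $\|\Sigma^{-1}\|$ and $\|\Sigma-I\|_F$ are bounded.

These bounds persist along paths in the graph. Indeed, composing two relative parameter pairs $(\mu,\Sigma)$ and $(\tilde\mu,\tilde\Sigma)$ gives $(\mu+\Sigma^{1/2}\tilde\mu,\ \Sigma^{1/2}\tilde\Sigma\Sigma^{1/2})$.

Now fix a group $J$. Invertible affine maps preserve GMMs and $L^1$ distances between measures, so we may assume that one member has $g_i^2=\gamma$. Every $i\in J$ then has $g_i=\sqrt\gamma\,e^{Q_i}$, where

$$Q_i(x)=x^\top A_ix-\operatorname{tr}A_i+b_i^\top x+\beta_i,$$

with $\|A_i\|_F$ and $|b_i|$ bounded by some $M$. The Kullback–Leibler divergences between $\gamma$ and $g_i^2$ are bounded in both directions. One direction bounds $|\beta_i|$. The other makes $e^{2Q_i}$ uniformly integrable under $\gamma$. Thus

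$$c_J^2/\gamma=\Big(\sum_{i\in J}\theta_ie^{Q_i}\Big)^2\le B^2\sum_{i\in J}e^{2Q_i}$$

is uniformly integrable as well.

**Setting aside a few directions.** Order the eigenvalues of each $A_i$ by decreasing absolute value, and let $\ell=\lfloor\sqrt{\log d}\rfloor$. The index ranges $(\ell^j,\ell^{j+1}]$, for $1\le j\le\ell$, are disjoint. In one of them, say $(r,r\ell]$, the squared eigenvalues of all the $A_i$ sum to at most $KM^2/\ell$.

Let $E$ be the span of the $b_i$ and the first $r$ eigenvectors of every $A_i$, and let $\Pi$ be the orthogonal projection onto $E$. Then $\dim E\le K(r+1)=d^{o(1)}$. Split the spectral decomposition of $A_i$ at the indices $r$ and $r\ell$:

- The first part is supported on $E$.
- The second part has Frobenius norm tending to zero.
- The third part, $\tilde A_i$, satisfies $\|\tilde A_i\|\le M/\sqrt{r\ell}$. Therefore $\|\Pi\tilde A_i\|_F^2\le K(r+1)M^2/(r\ell)\to0$.

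It follows that $\|\Pi A_i(I-\Pi)\|_F\to0$ and $\|(I-\Pi)A_i(I-\Pi)\|\to0$. The vector $Q=(Q_i)_{i\in J}$ can thus be written as

$$Q=Y(x')+T(x'')+o(1)\qquad\text{in }L^2(\gamma).$$

Here $Y$ is as in Lemma B.1, and $T$ consists of centered quadratic forms with vanishing operator norms and bounded variances.

Assume that $\operatorname{Cov}T\to\Lambda\Lambda^\top$, where $\Lambda$ has full column rank $k\le K$. Set $\xi=\Lambda^+T$, with $\Lambda^+$ the pseudoinverse. Then $\xi$ satisfies the hypotheses of Lemma B.1, and $T-\Lambda\xi\to0$ in $L^2$. By tightness and Lemma A.1, we may assume that $(Y,\xi)$ converges in law to an independent pair $(Y_\infty,\xi_\infty)$, with $\xi_\infty\sim\mathcal N(0,I_k)$.

**Approximating one group.** Let $\Phi(z)=(\sum_{i\in J}\theta_i^\infty e^{z_i})^2$, where $\theta_i^\infty=\lim\theta_i$. Uniform integrability gives

$$\|c_J\|_2^2\to\omega_J:=\mathbb E\,\Phi(Y_\infty+\Lambda\xi_\infty).$$

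For every bounded Lipschitz $h\ge0$, it also gives

$$\|c_J^2-\gamma\cdot(\mathcal Ph)(Y,\xi)\|_1\ \to\ \mathbb E\big|\Phi(Y_\infty+\Lambda\xi_\infty)-(\mathcal Ph)(Y_\infty,\xi_\infty)\big|. \tag{12}$$

For each $y$, put $\pi_y(s)=\varphi(s)\Phi(y+\Lambda s)$. Completing squares shows that $\pi_y=\psi^2$ for a function $\psi$ as in Lemma B.2. Define $h^*(y,s)=\pi_y(s)/\varphi_{1-\delta^2}(s)$. By Eq. (9) and Lemma B.2, the right side of Eq. (12) with $h^*$ in place of $h$ equals

$$\mathbb E\,\|\pi_{Y_\infty}-\pi_{Y_\infty}*\varphi_{\delta^2}\|_1\le C_2\delta\sqrt K\,\omega_J=\frac\varepsilon2\,\omega_J.$$

If $k=0$, it is simply zero.

Now multiply $h^*$ by compactly supported Lipschitz cutoffs that increase to one. Since $\mathbb E(\mathcal Ph^*)(Y_\infty,\xi_\infty)=\omega_J<\infty$, monotone convergence yields a bounded Lipschitz $h\ge0$ for which the right side of Eq. (12) is at most $\varepsilon\omega_J/2+\varepsilon/(4K)$. Lemma B.1 then approximates $c_J^2$ to this $L^1$ error, plus $o(1)$, with $\delta^{-d/2}e^{o(d)}$ Gaussians.

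Finally, add the approximations of all groups. By Eq. (11), the total $L^1$ error is at most $3\varepsilon/4+o(1)$. The number of components is at most $K\delta^{-d/2}e^{o(d)}$, which is eventually below $(2/\delta)^{d/2}$. □

### B.4 THE LIMITING ERROR FOR RADIAL DENSITIES

*Proof of Theorem 4.1.* The function $\Delta_\pi$ is continuous, because

$$|\Delta_\pi(\delta)-\Delta_\pi(\delta')|\le\mathrm{TV}(\varphi_{\delta^2},\varphi_{\delta'^2}).$$

By Scheffé's lemma, weak convergence of $\nu$ implies $L^1$ convergence of $\nu*\varphi_{\delta^2}$. The infimum defining $\Delta_\pi$ can therefore be taken over finitely supported measures, or over measures with a compactly supported Lipschitz density.

**Upper bound.** Suppose $R>0$, and take $\delta\in(e^{-2R},1)$. For a compactly supported Lipschitz density $\nu$, apply Lemma B.1 with $E=\{0\}$, $\xi=t$ and $h=\nu/\varphi_{1-\delta^2}$. It uses at most $m_d$ components for large $d$. The radial function $\gamma\cdot(\mathcal Ph)(t)$ has profile $f_d\,\mathcal Ph$, which by Eq. (9) tends to $\nu*\varphi_{\delta^2}$ in $L^1$. Hence $\limsup\mathsf{err}(p_d,m_d)\le\Delta_\pi(\delta)$. Let $\delta\downarrow e^{-2R}$.

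If $R=0$, take $\nu$ finitely supported. Replace each atom $s$ by the component $\mathcal N(0,(1+s\sqrt{2/d})I)$, whose profile tends to $\varphi(\cdot-s)$ in $L^1$. Since $m_d\to\infty$, this gives $\limsup\mathsf{err}(p_d,m_d)\le\Delta_\pi(1)$.

**Lower bound.** Fix $0<\delta<e^{-2R}$ and $A>0$, and let $\mathcal S=\{|t|\le A\}$. Let $q_d$ be any GMM with at most $m_d$ components. Call a covariance eigenvalue *small* if it is at most $d^{1/4}$. We classify each component $\mathcal N(\mu,\Sigma)$ as follows:

- It is *wide* if $\|\Sigma\|_F^2>d\log d$.
- It is *narrow* if it is not wide and its small eigenvalues have squares summing to at most $\delta^2d$.
- It is *regular* otherwise.

Since $\min(p_d,\cdot)$ is subadditive, we can bound the contributions of the three classes to $\int_{\mathcal S}\min(p_d,q_d)$ separately.

*Wide components.* By Eq. (6), each has mass $o(1)$ on $\mathcal S$, uniformly. They contribute $o(1)$.

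*Narrow components.* At most $\sqrt d\log d$ eigenvalues are not small, and each of them is at most $d$. Applying the AM–GM inequality to the squares of the remaining eigenvalues gives $\det\Sigma\le\delta^de^{o(d)}$.

The component has mass $1-o(1)$ on the ellipsoid $(x-\mu)^\top\Sigma^{-1}(x-\mu)\le d+d^{2/3}$, whose volume is at most $(2\pi e\delta)^{d/2}e^{o(d)}$. On $\mathcal S$ we have $\gamma\le(2\pi e)^{-d/2}e^{o(d)}$. The union $\mathcal U$ of these ellipsoids therefore satisfies

$$\gamma(\mathcal S\cap\mathcal U)\le m_d\,\delta^{d/2}e^{o(d)}\to0.$$

Let $\pi_d$ be the profile of $p_d$. For every $\lambda>0$,

$$p_d(\mathcal S\cap\mathcal U)\le\lambda\,\gamma(\mathcal S\cap\mathcal U)+\int(\pi_d-\lambda f_d)_+\ \to\ \int(\pi-\lambda\varphi)_+.$$

The last integral vanishes as $\lambda\to\infty$. So the narrow components also contribute $o(1)$.

*Regular components.* Working in an eigenbasis of $\Sigma$, write $t=t_1+t_2$, where $t_1$ collects the coordinates with small eigenvalues. The two terms are independent. The variance $v$ of $t_1$ exceeds $\delta^2$. As a polynomial in standard Gaussians, $t_1$ has a quadratic part of operator norm at most $d^{-1/4}$.

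By Lemma A.1, the distribution function of $(t_1-\mathbb Et_1)/\sqrt v$ converges uniformly to the standard normal one. This holds along every sequence of regular components, so it holds uniformly over them. A Gaussian of variance $v>\delta^2$ is a convolution with $\varphi_{\delta^2}$. Consequently, there is a measure $\nu_d$ of mass at most one such that, for every interval $I$, the regular part of $q_d$ gives $\{t\in I\}$ the mass

$$u_d(I)+o(1),\qquad\text{where }u_d=\nu_d*\varphi_{\delta^2}.$$

Partition $[-A,A]$ into finitely many intervals $I$. The regular components contribute at most

$$\sum_I\min\big(\pi(I),u_d(I)\big)+o(1).$$

This sum is the integral of the minimum of the interval averages of $\pi$ and $u_d$. As the mesh tends to zero, those averages converge to $\pi$ and $u_d$ in $L^1[-A,A]$. The convergence is uniform in $d$, because every $u_d$ is $\delta^{-2}$-Lipschitz. Finally, enlarging $\nu_d$ to a probability measure shows that $\int\min(\pi,u_d)\le1-\Delta_\pi(\delta)$.

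Adding the three contributions and the mass of $p_d$ outside $\mathcal S$ gives

$$\limsup_{d\to\infty}\int\min(p_d,q_d)\le\pi(\mathbb R\setminus[-A,A])+1-\Delta_\pi(\delta).$$

Let $A\to\infty$ and $\delta\uparrow e^{-2R}$. □

### B.5 THE TWO-COMPONENT RING

*Proof of Corollary 4.1.* By Eq. (5) and Scheffé's lemma, the profile of $r_d$ converges in $L^1$ to

$$\pi(s)=\varphi(s)\,\frac{\cosh(s/2)-1}{e^{1/8}-1}.$$

Against the test function $\cos2s$, this density gives

$$\int\pi(s)\cos2s\,ds=e^{-2}\,\frac{e^{1/8}\cos1-1}{e^{1/8}-1}<-2.9\,e^{-2}.$$

Every density $\nu*\varphi$ gives at least $-e^{-2}$. Hence $\Delta_\pi(1)\ge0.95\,e^{-2}>1/8$. Theorem 4.1 with $R=0$ proves the first claim, after replacing $m_d$ by $\max(m_d,d)$.

For the second claim, it suffices by Theorem 4.1 and the monotonicity of $\mathsf{err}$ to show that $\Delta_\pi(\delta)>0$ for every $\delta>0$. Suppose instead that $\nu_j*\varphi_{\delta^2}\to\pi$ in $L^1$. These functions are uniformly Lipschitz, so they also converge pointwise. Since $\pi(0)=0$, the mass that $\nu_j$ gives to each bounded interval tends to zero. But then $\nu_j*\varphi_{\delta^2}\to0$ everywhere, a contradiction. □

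## C RELATED WORKS

**Squared circuits.** The squaring framework and the ring example come from Loconte et al. [2023], with an extended treatment in Loconte et al. [2024]. Loconte et al. [2025] and Wang and Van den Broeck [2025] prove separations in the opposite direction and introduce larger model classes. Gonçalves and Zuidberg Dos Martires [2026] give further separations between non-monotonic and monotonic circuits. Those results concern circuit size and are incomparable with ours. They allow deep competitors, whereas we allow approximation and full covariances, and need only two components for an exponential gap.

**Gaussian mixtures.** Zhang and Zhang [2005] and Rabusseau and Denis [2014] study how to fit Gaussian mixtures with negative coefficients. Li and Barron [1999] and Nguyen et al. [2025] give approximation rates for positive mixtures, with constants that depend on the target. The closest lower bounds we know are those of Ma et al. [2024], who determine how well finite Gaussian location mixtures approximate general ones. There the covariance of the components is fixed. Here each component may choose its own, and our constructions use that freedom.

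**Origin of the techniques.** The sampling step in Lemma B.1 is the soft-covering argument of information theory [Wyner, 1975, Han and Verdú, 1993, Cuff, 2013]. Decomposing a measure by conditioning on noisy linear observations is familiar from stochastic localization [Eldan, 2020, El Alaoui and Montanari, 2022]. Splitting quadratic forms into a few large directions and an asymptotically Gaussian remainder is also standard; see De et al. [2014]. The gradient bound in Lemma B.2 is a multivariate analogue of the inequalities of Erdélyi [2006]. The polynomial in Eq. (3) is a classical Dirichlet-type kernel.
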